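# MONTE CARLO EM WITHOUT A RATE OF ERGODICITY: SHARP SIMULATION SCHEDULES FOR REVERSIBLE METROPOLIS AND GIBBS SAMPLERS

Claude

*Autonomous unpublished manuscript*

Convergence proofs for the Monte Carlo EM (MCEM) algorithm with one Markov chain run per iteration assume that the chain mixes at some rate, uniformly in the parameter. We show that, in curved exponential families, the simulation schedule can replace this assumption. The sampler may be any irreducible random-scan combination of Gibbs updates and Metropolis Hastings updates with parameter-free proposals. Each run starts from a bounded density on a small set where the sufficient statistic is bounded. Under the usual assumptions on the model, we characterize the nondecreasing, unbounded schedules for which the stabilized algorithm converges almost surely with every such sampler. The critical growth is geometric for bounded statistics, $\exp(cn^2)$ for sub-Gaussian statistics and doubly exponential for statistics with exponential tails. In all three cases, geometric growth suffices for independence samplers. If the minorization on the small set is locally uniform, random run lengths of size at most $\exp(O(n\log^2 n))$ suffice for all these samplers.

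*Key words and phrases.* Monte Carlo EM, simulation schedule, complete convergence, Dirichlet form, Hardy inequality.

**Introduction.** The EM algorithm maximizes an incomplete data likelihood

$$g(\theta):=\int_{\mathcal X}h(z;\theta)\,\mu(dz)$$

by repeatedly integrating against the posterior distribution $\pi_\theta$ of the missing data. In the MCEM algorithm of Wei and Tanner (1990), the $n$th integral is replaced by an average of $m_n$ simulations. These usually come from a single run of a Markov chain with invariant distribution $\pi_{\theta_n}$.

Fort and Moulines (2003) proved almost-sure convergence of a stabilized version of this algorithm for curved exponential families. Their assumption M4 requires the error of a run of length $m$ to be $O(m^{-1/2})$ in $L^p$, uniformly on compact sets of parameters. They verify it by uniform ergodicity or a geometric drift condition. Neath (2013) and Ruth (2024) survey the subject. Results for related algorithms also rest on quantitative ergodicity, whether uniform [Kuhn and Lavielle (2004)], geometric [Atchadé, Fort and Moulines (2017)] or subgeometric [Debavelaere, Durrleman and Allassonnière (2021)]. Such conditions must be checked anew for each sampler, and they can fail in simple models.

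The ergodic theorem itself needs no rate. This suggests a question: *can the schedule $\{m_n\}$ be fixed in advance so that MCEM converges however slowly the sampler mixes?*

The order of the quantifiers matters. Weak Poincaré inequalities [Röckner and Wang (2001); Andrieu, Lee, Power and Wang (2022)] attach a rate to a given sampler, but that rate may be arbitrarily slow. For independent draws from one distribution with a finite mean, the error probabilities are summable along geometric sequences of sample sizes [Asmussen and Kurtz (1980); Gut (1985)]. In MCEM, however, the distribution changes with $n$, and the algorithm may keep selecting a parameter at which the current run length is a bad one.

We answer the question for reversible Metropolis and Gibbs samplers started from a small set. The answer is yes, and the necessary and sufficient condition on the schedule depends only on the tails of the sufficient statistic. To our knowledge, this is the first almost-sure convergence theorem for single-run MCEM that assumes no rate of ergodicity. In exchange we use reversibility, which Fort and Moulines do not need, and faster schedules, which we prove to be unavoidable.

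The main tool is a Lyapunov function that exists for *every* irreducible reversible chain. It has finite energy and satisfies a Hardy inequality. Unlike a pointwise drift inequality, these two properties can be transferred to nearby parameters.

Section 1 describes the algorithm and the samplers. Section 2 states the convergence theorem. Section 3 shows that its schedules are optimal and that randomization improves on them. Section 4 gives an application. The proofs are in Sections 5–7.

## 1. The algorithm and its samplers

Let $\Theta\subseteq\mathbb R^l$, let $\mathcal X\subseteq\mathbb R^d$ be a Borel set with a $\sigma$-finite measure $\mu$, and let $S$ map $\mathcal X$ into a convex set $\mathcal S\subseteq\mathbb R^q$. The complete data likelihood is

$$h(z;\theta):=\exp L(S(z);\theta),\qquad L(s;\theta):=\phi(\theta)+\langle s,\psi(\theta)\rangle .$$

Write $\pi_\theta(dz):=h(z;\theta)\mu(dz)/g(\theta)$ and $\bar S(\theta):=\pi_\theta(S)$, and let $\hat\theta(s)$ maximize $L(s;\cdot)$. The EM map is $T:=\hat\theta\circ\bar S$, and $\mathcal L$ is the set of its fixed points.

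*The stable MCEM algorithm.* Let $P_\theta$ be a Markov kernel with invariant distribution $\pi_\theta$, and let $\lambda$ be a probability on $\mathcal X$. Choose compact sets $\mathcal K_0\subseteq\mathcal K_1\subseteq\cdots\subseteq\Theta$ such that every compact subset of $\Theta$ lies in one of them. Start with $\theta_0\in\mathcal K_0$ and $p_0=0$. At iteration $n$, draw $Z_0^n\sim\lambda$, run the kernel $P_{\theta_n}$ for $m_n$ steps, and set

$$\tilde S_n:=\frac1{m_n}\sum_{j=1}^{m_n}S(Z_j^n),\qquad
(\theta_{n+1},p_{n+1}):=\begin{cases}(\hat\theta(\tilde S_n),\,p_n)&\text{if }\hat\theta(\tilde S_n)\in\mathcal K_{p_n},\\ (\theta_0,\,p_n+1)&\text{otherwise.}\end{cases}$$

This is the algorithm of Fort and Moulines (2003). A *schedule* is a deterministic nondecreasing sequence of positive integers $m_n\to\infty$.

*Standard samplers.* We call $\{P_\theta\}$ *standard* if it is a finite mixture, with weights independent of $\theta$, of updates of the following two kinds.

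- A Metropolis Hastings update whose proposal kernel $Q$ does not depend on $\theta$. For such an update, $\pi_\theta(dx)P_\theta(x,dy)$ equals, off the diagonal, the minimum of $\pi_\theta(dx)Q(x,dy)$ and $\pi_\theta(dy)Q(y,dx)$ [Tierney (1998)].
- A Gibbs update of a fixed block of coordinates.

Standard samplers are reversible. They include the two samplers used by Fort and Moulines: random-scan random walk Metropolis, and the *independence sampler*, in which $Q(x,\cdot)$ is a fixed probability equivalent to $\mu$. Deterministic scans and parameter-dependent proposals are not covered.

## 2. Convergence without a rate of ergodicity

### 2.1. Model assumptions

The first three assumptions are M1–M3 of Fort and Moulines (2003), regrouped.

**H1.** The functions $\phi$, $\psi$, $S$, $g$ and $\bar S$ are finite and continuous, and $g>0$.

**H2.** For every $s\in\mathcal S$, the maximizer $\hat\theta(s)$ exists and is unique, and $\hat\theta$ is continuous. The sets $\{g\ge a\}$, $a>0$, are compact.

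**H3.** Either $g(\mathcal L)$ is compact, or $g(\mathcal L\cap\mathcal K)$ is finite for every compact $\mathcal K\subseteq\Theta$.

The tails of $S$ are described by an index $\kappa\in[0,1]$.

**H4($\kappa$).** If $\kappa=0$, then $S$ is bounded. If $\kappa>0$, then for each $\theta$ there is $c>0$ with $\pi_\theta(\exp(c|S|^{1/\kappa}))<\infty$.

The weakest case, H4(1), says only that $\psi(\Theta)$ lies in the interior of $\{\eta:\int e^{\langle S,\eta\rangle}d\mu<\infty\}$. For instance, it holds in the Poisson count model of Fort and Moulines, where $\psi(\theta)=-e^\theta$ and the integral is finite for every $\eta<0$.

### 2.2. Monte Carlo approximation

**H5.** The sampler is standard and each $P_\theta$ is $\mu$-irreducible. The law $\lambda$ has a bounded density with respect to $\mu$ and is carried by a set $D$ on which $S$ is bounded. The set $D$ is small for each $P_\theta$, that is,

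$$P_\theta^{k}(x,\cdot)\ge\beta\,\nu(\cdot),\qquad x\in D, \tag{1}$$

where $k\ge1$, $\beta>0$ and the probability $\nu$ may depend on $\theta$ in any way.

No drift condition, aperiodicity or uniformity in $\theta$ is assumed. On a countable space, $\lambda$ may be any point mass. For random walk Metropolis with continuous positive target and proposal densities on $\mathbb R^d$, every compact set is small [Roberts and Tweedie (1996)].

We call a schedule *$\kappa$-sparse* if

$$\sup_{x\ge1}\ \#\{n:\ x\le\log m_n\le x+x^\kappa\}<\infty. \tag{2}$$

The slowest orders of growth allowed by (2) are as follows, where $c>0$ is arbitrary.

| Tails of $S$ | $\kappa$ | $m_n$ |
|---|---|---|
| bounded | $0$ | $\lceil e^{cn}\rceil$ |
| sub-Gaussian | $1/2$ | $\lceil e^{cn^2}\rceil$ |
| general | $\kappa<1$ | $\lceil\exp(cn^{1/(1-\kappa)})\rceil$ |
| exponential | $1$ | $\lceil\exp(e^{cn})\rceil$ |

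Let $\mathbb P_{\lambda,\theta}$ be the law of the chain $\{Z_j\}$ with kernel $P_\theta$ and $Z_0\sim\lambda$. Put

$$e_\theta(m,\varepsilon):=\mathbb P_{\lambda,\theta}\Big(\Big|\frac1m\sum_{j=1}^mS(Z_j)-\bar S(\theta)\Big|>\varepsilon\Big).$$

**THEOREM 1.** *Assume* H1, H4($\kappa$) *and* H5. *Suppose that either*

(a) *the schedule is $\kappa$-sparse, or*

(b) *the schedule is $0$-sparse and $\{P_\theta\}$ is an independence sampler.*

*Then, for every compact $\mathcal K\subseteq\Theta$ and every $\varepsilon>0$,*

$$\sum_n\ \sup_{\theta\in\mathcal K}e_\theta(m_n,\varepsilon)<\infty .$$

In (b), no moment of order greater than one is required of the importance weights. Geometric ergodicity would require bounded weights [Mengersen and Tweedie (1996)], and the polynomial rates of Deligiannidis, Jacob, Khribch and Wang (2024) use a higher moment.

### 2.3. Almost-sure convergence

**THEOREM 2.** *Assume* H1–H3, H4($\kappa$), H5 *and either* (a) *or* (b) *of Theorem* 1. *Then the following statements hold with probability one.*

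(i) *The sequence $\{p_n\}$ is bounded, and $\{\theta_n\}$ stays in a compact subset of $\Theta$.*

(ii) *The sequence $\{g(\theta_n)\}$ converges to a connected component of $g(\mathcal L)$.*

(iii) *If $g(\mathcal L)$ has empty interior, then $g(\theta_n)$ has a limit $g^*$, and $\{\theta_n\}$ converges to the set $\{\theta\in\mathcal L:g(\theta)=g^*\}$.*

## 3. Optimal schedules and randomization

### 3.1. Necessity of sparseness

**THEOREM 3.** *Let $\kappa\in[0,1]$, and let $\{m_n\}$ be a schedule that is not $\kappa$-sparse. There exist a model and a sampler satisfying* H1–H3, H4($\kappa$) *and* H5, *with $\mathcal X$ countable and $\Theta=\mathcal K_0$ compact, such that*

$$\liminf_n g(\theta_n)<\min g(\mathcal L)$$

*with positive probability. If the schedule is not $0$-sparse, this can be achieved with probability one, a bounded statistic and an independence sampler.*

Thus (2) is necessary and sufficient for a schedule to give the conclusions of Theorem 2 throughout the class of index $\kappa$. For independence samplers, the exact condition is $0$-sparseness, whatever the value of $\kappa$. In the examples for schedules that are $0$-sparse but not $\kappa$-sparse, $\phi$ is strictly concave but not differentiable, as H1–H3 permit.

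When M4 holds and the iterates are averaged, Fort and Moulines favor polynomial schedules over geometric ones. Theorem 3 shows that polynomial schedules always rely on some knowledge of the sampler.

### 3.2. Random run lengths

For $\kappa>0$, the counterexample works because $\theta_n$ predicts $m_n$. Drawing the run length at random prevents this.

**THEOREM 4.** *Assume* H1–H3, H4(1) *and* H5. *Suppose that $k$ and $\beta$ in* (1) *can be chosen constant on each compact subset of $\Theta$. Let $m_n=2^{I_n}$, where $I_n$ is uniform on $\{1,\dots,N_n\}$ and independent of the past. If $\sum_nN_n^{-1}<\infty$, then the conclusions of Theorem* 2 *hold.*

One may take $N_n\sim n\log^2n$. For the same class of models and samplers, a deterministic schedule must grow doubly exponentially. Indeed, in the examples of Theorem 3 the set $D$ is a single point, so (1) holds with $k=\beta=1$.

## 4. An application to a mixture with a random shift

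Let $x$ be an unobserved shift with a continuous positive density $\varrho$ on $\mathbb R$. Given $x$, the observations $y_1,\dots,y_N$ are independent with law $(1-p)\mathcal N(0,1)+p\mathcal N(x,1)$. We estimate $\theta=\log(p/(1-p))$ over a compact interval.

The missing data are $x$ and the labels $\xi\in\{0,1\}^N$. With $\varphi$ the standard normal density, let $\mu$ have density $\varrho(x)\prod_i\varphi(y_i-\xi_ix)$. Then

$$S=\sum_i\xi_i,\qquad\psi(\theta)=\theta,\qquad\phi(\theta)=-N\log(1+e^\theta).$$

Assumptions H1, H2 and H4(0) hold. Since $g$ is analytic, $g(\mathcal L)$ is finite.

At each step, with equal probabilities, either redraw the labels by a Gibbs update or move $x$ by a Metropolis update with increments uniform on $[-1,1]$. This sampler is irreducible. The set $D=\{0,1\}^N\times[-\frac12,\frac12]$ is small with $k=2$, so H5 holds when $\lambda$ is uniform on $D$. By Theorem 2, every geometric schedule gives almost-sure convergence to $\mathcal L$, for every $\varrho$.

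The sampler can nevertheless be arbitrarily slow. Given that all labels are zero, the posterior density of $x$ is $\varrho$. A chain started at $z_0=(\xi_0,x_0)$ moves $x$ by at most $j$ in $j$ steps. Hence, for some $c(\theta)>0$,

$$\|P_\theta^j(z_0,\cdot)-\pi_\theta\|_{TV}\ge c(\theta)\int_{|x-x_0|>j}\varrho(x)\,dx .$$

Already for a Cauchy shift these distances are not summable. Therefore none of the sufficient conditions for M4 in Propositions 1, 2 and 12 of Fort and Moulines (2003) applies. If $\varrho(x)$ decays like $1/(|x|\log^2|x|)$, the distances do not decay at any polynomial rate.

## 5. A truncation inequality for reversible chains

In this section, $P$ is reversible with respect to a probability $\pi$, and $\lambda\le c\pi$ is a probability. The Dirichlet form of $P$ is

$$\mathcal E(v,w):=\frac12\iint(v(x)-v(y))(w(x)-w(y))\,\pi(dx)P(x,dy),\qquad\mathcal E(v):=\mathcal E(v,v).$$

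We write $\pi(v;B):=\pi(v\mathbb 1_B)$.

### 5.1. A Lyapunov function for every chain

The construction below is a discrete analogue of the singular equation $-\Delta u=f/u$, which has finite-energy solutions for integrable $f\ge 0$ [Boccardo and Orsina (2010)]. Deriving a Hardy inequality from a positive supersolution is classical; see Fitzsimmons (2000).

**PROPOSITION 5.** *If $P$ is $\pi$-irreducible, there is a measurable $u:\mathcal X\to(0,\infty)$ such that*

$$\mathcal E(u)+\lambda(u^2)\le1,\qquad\pi(v^2/u^2)\le\mathcal E(v)+\lambda(v^2)\quad\text{for all }v\in L^2(\pi). \tag{3}$$

*If, moreover, $\lambda$ is carried by a set on which $P^k(x,\cdot)\ge\beta\nu$, then, with $H:=1+2ck^2/\beta$,*

$$\operatorname{Var}_\lambda(v)\le(H-1)\,\mathcal E(v),\qquad\pi\big((v-\lambda v)^2/u^2\big)\le H\,\mathcal E(v)\quad\text{for all }v\in L^2(\pi). \tag{4}$$

PROOF. For $0<\tau\le1$, put $a:=1+\tau+d\lambda/d\pi$, using a version of the density bounded by $c$. Consider the map

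$$v\mapsto\frac{Pv+\sqrt{(Pv)^2+4a}}{2a}$$

on bounded nonnegative measurable functions. It is a contraction in the supremum norm, with constant $(1+\tau)^{-1}$. Its fixed point $u_\tau$ satisfies $u_\tau\ge(2+c)^{-1/2}$ and $au_\tau-Pu_\tau=1/u_\tau$. Thus, for bounded $w$,

$$\mathcal E(u_\tau,w)+\lambda(u_\tau w)+\tau\pi(u_\tau w)=\pi(w/u_\tau).$$

Taking $w=u_\tau$ gives $\mathcal E(u_\tau)+\lambda(u_\tau^2)\le1$. Next take $w=v^2/u_\tau$ with $v$ bounded. For $\alpha,\alpha'>0$ we have $(\alpha-\alpha')(v^2/\alpha-v'^2/\alpha')\le(v-v')^2$, so

$$\pi(v^2/u_\tau^2)\le\mathcal E(v)+\lambda(v^2)+\tau\pi(v^2).$$

The map above increases with $v$ and decreases with $a$. Hence $u_\tau$ increases to a limit $u$ as $\tau\downarrow0$. Let $E:=\{u=\infty\}$. Since $\lambda(u^2)\le1$, we have $\pi(E^c)>0$. Since $\mathcal E(u_\tau)\le1$, Fatou's lemma gives $\int_{E^c}P(x,E)\,\pi(dx)=0$. Irreducibility now forces $\pi(E)=0$, and we redefine $u=1$ on $E$.

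Letting $\tau\downarrow0$ proves (3) for bounded $v$. It extends to $L^2(\pi)$ because $1/u$ is bounded.

Finally,

$$\beta\operatorname{Var}_\lambda(v)\le\beta\iint(v(x)-v(y))^2\lambda(dx)\nu(dy)\le\mathbb E_\lambda(v(Z_k)-v(Z_0))^2\le2ck^2\mathcal E(v).$$

This is the first inequality in (4). The second follows by applying (3) to $v-\lambda v$. □

### 5.2. The error of one run

We split the state space into three parts: a core controlled in $L^2$, a band controlled in $L^1$, and a region that the run is unlikely to visit. The proof uses the forward–backward decomposition of Lyons and Zheng (1988) and the resolvent method of Kipnis and Varadhan (1986).

**PROPOSITION 6.** *Let $s\in L^2(\pi)$, $\pi(B)>0$, $0\le f\le1$ and $m\ge1$. Define*

$$a:=\pi(s\mid B),\qquad b:=(s-a)\mathbb 1_B,\qquad v:=\sum_{j\ge0}(1+m^{-1})^{-j-1}P^jb,$$

*and $J:=\pi(bv)=m^{-1}\pi(v^2)+\mathcal E(v)$. Then, for $\varepsilon>0$,*

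$$\begin{aligned}\mathbb P_\lambda\Big(\Big|\frac1m\sum_{j=1}^ms(Z_j)-a\Big|>2\varepsilon\Big)\le{}&\lambda(f>0)+72\,c\,m\,\mathcal E(f)\\&+\frac c\varepsilon\,\pi\big(|s-a|;B^c\cap\{f<1\}\big)+\frac{11\,cJ}{\varepsilon^2m}.\end{aligned} \tag{5}$$

PROOF. We work under $\mathbb P_\pi$ and use $\mathbb P_\lambda\le c\,\mathbb P_\pi$ at the end.

The variables $\Delta_j:=f(Z_j)-Pf(Z_{j-1})$ are martingale differences. By reversibility, $\Delta_j^*:=f(Z_{j-1})-Pf(Z_j)$ are martingale differences in reversed time. Both have second moment at most $2\mathcal E(f)$. With $F:=f+Pf$,

$$F(Z_i)-2f(Z_0)=\sum_{j\le i}\Delta_j-\sum_{j\le m}\Delta_j^*+\sum_{i<j\le m}\Delta_j^*+(Pf-f)(Z_0).$$

Also $\pi((Pf-f)^2)\le2\mathcal E(f)$. By Doob's inequality,

$$\Big\|\max_{i\le m}|F(Z_i)-2f(Z_0)|\Big\|_2\le(2+1+2+1)\sqrt{2m\mathcal E(f)}.$$

The maximum is at least $1$ if $f(Z_0)=0$ and the run visits $\{f=1\}$. So the first two terms in (5) bound the $\mathbb P_\lambda$-probability of a visit to $\{f=1\}$.

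If there is no such visit, then $s-a=b+(s-a)\mathbb 1_{B^c\cap\{f<1\}}$ along the run. Markov's inequality, applied to the average of the second summand, gives the third term.

For the first summand, use $b=v/m+v-Pv$ to write

$$\sum_{j=1}^mb(Z_j)=\frac1m\sum_{j=1}^mv(Z_j)+\sum_{j=1}^m\{v(Z_j)-Pv(Z_{j-1})\}+Pv(Z_0)-Pv(Z_m).$$

The $L^2$-norm of this sum is at most $3\pi(v^2)^{1/2}+(2m\mathcal E(v))^{1/2}\le(11mJ)^{1/2}$. Chebyshev's inequality gives the last term. □

We shall cut along the level sets of $u$, as in Maz'ya's (2011) proof of the capacitary inequality. For $x,r,t>0$, define

$$x^{[r]}:=(x\vee r)\wedge2r,\qquad\omega_{t,r}(x):=\min(1,x^2/t)\,\mathbb 1_{\{x\le2r\}}.$$

**COROLLARY 7.** *Let $u>0$ be finite, with $\lambda(u^2)\le H$ and*

$$\inf_{\xi\in\mathbb R}\pi\big((v-\xi)^2/u^2\big)\le H\mathcal E(v)\quad\text{for all }v\in L^2(\pi).$$

*Suppose that $\pi(s^2)\le H$, $\pi(u^2\le m)>0$ and $|\pi(s\mid u^2\le m)-\pi(s)|\le\varepsilon$. Then*

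$$\mathbb P_\lambda\Big(\Big|\frac1m\sum_{j=1}^ms(Z_j)-\pi(s)\Big|>3\varepsilon\Big)\le C\Big\{\frac1m+\mathcal E\big(u^{[\sqrt m]}\big)+\pi\big((1+s^2)\,\omega_{m,\sqrt m}(u)\big)\Big\},$$

*where $C$ depends only on $c$, $H$ and $\varepsilon$.*

PROOF. Apply (5) with $B=\{u^2\le m\}$ and $f=u^{[\sqrt m]}/\sqrt m-1$. Since $\pi(b)=0$, we have $J=\pi(b(v-\xi))$ for every $\xi$. The Cauchy–Schwarz inequality gives

$$J^2\le\pi(b^2u^2)\,H\mathcal E(v)\le\pi(b^2u^2)\,HJ .$$

Hence $J\le H\pi(b^2u^2)$. It remains to note that $|a|\le\sqrt H+\varepsilon$, that $\lambda(f>0)\le H/m$, and that $B^c\cap\{f<1\}=\{m<u^2<4m\}$. □

**LEMMA 8.** *Let $0<t_n\le r_n^2$, and suppose that no point belongs to more than $N$ of the intervals $[t_n,4r_n^2]$. Then, for all $x,y>0$,*

$$\sum_n\big(x^{[r_n]}-y^{[r_n]}\big)^2\le N(x-y)^2,\qquad\sum_n\omega_{t_n,r_n}(x)\le3N .$$

PROOF. The number $|x^{[r_n]}-y^{[r_n]}|$ is the length of the part of $[r_n,2r_n]$ between $x$ and $y$. Each such length is at most $|x-y|$, and their sum is at most $N|x-y|$.

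In the second sum, at most $N$ nonzero terms have $t_n<x^2$. For $i\ge0$, every interval with $2^ix^2\le t_n<2^{i+1}x^2$ contains $2^{i+1}x^2$. There are therefore at most $N$ such terms, each at most $2^{-i}$. □

## 6. Proofs of Theorems 1, 2 and 4

### 6.1. Comparison of nearby parameters

Fix $\theta_\circ\in\Theta$. Let $\mathcal E_\theta$ be the Dirichlet form of $P_\theta$, and write $\pi_\circ$ and $\mathcal E_\circ$ for the objects at $\theta_\circ$.

Let $c_0$ be the constant of H4($\kappa$) at $\theta_\circ$, with $c_0=1$ if $\kappa=0$. Set $\bar\pi:=2e^{c_0|S|/2}\pi_\circ$. This is a finite measure under which $S$ has all moments. If $\kappa>0$, it also integrates $\exp(c_0|S|^{1/\kappa}/2)$. Hence there is $c_1>0$ such that

$$\bar\pi(|S|>R_m)\le m^{-3},\qquad R_m:=c_1(\log m)^\kappa,\quad m\ge3.$$

If $\kappa=0$, we take $c_1\ge\sup|S|$.

Let $\delta:=\min\{c_0/2,\,1/(8c_1)\}$. By continuity of $\psi$ and dominated convergence, $\theta_\circ$ has a neighborhood $U$ on which

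$$\tfrac12e^{-\delta|S|}\le\frac{d\pi_\theta}{d\pi_\circ}\le2e^{\delta|S|}. \tag{6}$$

For $\theta\in U$, we then have $\pi_\theta\le\bar\pi$. By H5, we also have $\lambda\le c\pi_\theta$ with a single constant $c$. Put

$$A_m:=2\exp\big((\log m)^\kappa/8\big).$$

**LEMMA 9.** *For $\theta\in U$, $m\ge3$ and bounded $v$,*

$$\mathcal E_\theta(v)\le A_m\mathcal E_\circ(v)+4m^{-3}\|v\|_\infty^2,\qquad\mathcal E_\circ(v)\le A_m\mathcal E_\theta(v)+4m^{-3}\|v\|_\infty^2 .$$

PROOF. It suffices to consider one update of the mixture. On $G:=\{|S|\le R_m\}$, the density in (6) lies between $A_m^{-1}$ and $A_m$. Both distributions give mass at most $m^{-3}$ to $G^c$.

For a Metropolis Hastings update, the two measures $\pi(dx)P(x,dy)$ are therefore within a factor $A_m$ of each other on $G\times G$, off the diagonal. Each gives mass at most $2m^{-3}$ to the complement of $G\times G$. This proves both inequalities.

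For a Gibbs update, $\mathcal E_\theta(v)$ is the minimum of $\pi_\theta((v-w)^2)$ over functions $w$ of the coordinates that are not updated. The minimizer is bounded by $\|v\|_\infty$. Insert the minimizer for one parameter into the formula for the other, and split the integral over $G$ and $G^c$. □

### 6.2. Proof of Theorem 1

By compactness, it is enough to bound the supremum over $U$ and to treat one coordinate $s$ of $S$. Constants $C$ do not depend on $m$ or on $\theta\in U$. Note that (2) implies $\sum_nm_n^{-1}<\infty$.

PROOF UNDER (a). Let $u$ and $H$ be given by Proposition 5 for $P_{\theta_\circ}$. This one function will serve for all $\theta\in U$. Write $A=A_m$ and $R=R_m$, and apply Proposition 6 to $P_\theta$ with

$$t:=m/A^3,\qquad r:=\sqrt{mA},\qquad B:=\{u^2\le t,\ |S|\le R\},\qquad f:=u^{[r]}/r-1 .$$

As $m\to\infty$, we have $t\to\infty$ and $\bar\pi(1+|S|;B^c)\to0$. Hence, for large $m$ and all $\theta\in U$, we have $|a-\pi_\theta(s)|\le\varepsilon$ and $|a|\le C$.

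We bound the terms in (5). By (3) and Lemma 9,

$$\lambda(f>0)\le r^{-2}\le m^{-1},\qquad m\mathcal E_\theta(f)\le\mathcal E_\circ(u^{[r]})+4m^{-2}.$$

Using the Cauchy–Schwarz inequality on $\{|S|>R\}$,

$$\pi_\theta\big(|s-a|;B^c\cap\{f<1\}\big)\le C\bar\pi\big(1+|S|;\ t<u^2<4r^2\big)+Cm^{-3/2}.$$

For the last term, note that $\|v\|_\infty\le m\|b\|_\infty\le2mR$. Lemma 9 gives $\mathcal E_\circ(v)\le AJ+16R^2/m$. The function $b$ has $\pi_\theta$-mean zero and vanishes outside $\{|S|\le R\}$. Therefore, by (4),

$$J=\pi_\theta\big(b(v-\lambda v)\big)\le A\,\pi_\circ\big(|b|\,|v-\lambda v|\big)\le A\,\pi_\circ(b^2u^2)^{1/2}\,\big\{H(AJ+16R^2/m)\big\}^{1/2}.$$

It follows that either $J\le16R^2/m$ or $J\le2HA^3\pi_\circ(b^2u^2)$. In both cases,

$$J/m\le Ct^{-1}\pi_\circ\big((1+|S|^2)u^2;\ u^2\le t\big)+C/m .$$

Combining these bounds gives, for large $m$,

$$\sup_{\theta\in U}\mathbb P_{\lambda,\theta}\Big(\Big|\frac1m\sum_{j=1}^ms(Z_j)-\pi_\theta(s)\Big|>3\varepsilon\Big)\le C\Big\{\frac1m+\mathcal E_\circ(u^{[r]})+\bar\pi\big((1+|S|^2)\,\omega_{t,r}(u)\big)\Big\}. \tag{7}$$

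We now check that the intervals $[t_n,4r_n^2]$ corresponding to $m=m_n$ have bounded overlap. Let $x:=\log m_n\ge24$, and suppose that $e^y\in[t_n,4r_n^2]$. Then

$$|x-y|\le3+\tfrac38x^\kappa\le x/2 .$$

Hence $y/2\le x\le2y$ and $|x-y|\le4y^\kappa$. For fixed $y$, these values of $x$ are covered by 16 intervals of the form $[x',x'+x'^\kappa]$ with $x'\ge 1$. So (2) bounds the overlap.

Since $\mathcal E_\circ(u)\le1$ and $\bar\pi(1+|S|^2)<\infty$, Lemma 8 shows that the right-hand side of (7) is summable along $\{m_n\}$. □

PROOF UNDER (b). Let $Q$ be the proposal distribution, and set

$$w_\theta:=d\pi_\theta/dQ,\qquad V:=1\vee d\bar\pi/dQ,\qquad u:=\sqrt V .$$

Then $Q(V)<\infty$ and, for $\theta\in U$,

$$\frac{w_\theta(x)}{V(x)}\,\frac{w_\theta(y)}{V(y)}\le w_\theta(x)\wedge w_\theta(y)\le V(x)\wedge V(y).$$

The middle term is the off-diagonal density of $\pi_\theta(dx)P_\theta(x,dy)$ with respect to $Q\otimes Q$.

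The lower bound gives

$$\mathcal E_\theta(v)\ge\pi_\theta(1/V)\,\inf_\xi\pi_\theta\big((v-\xi)^2/u^2\big),$$

and $\inf_U\pi_\theta(1/V)>0$ by (6).

The upper bound gives $\mathcal E_\theta\le\bar{\mathcal E}$, where $\bar{\mathcal E}$ is the form with density $V(x)\wedge V(y)$. Moreover $\bar{\mathcal E}(u)\le Q(V)^2$, because

$$(V(x)\wedge V(y))\,(u(x)-u(y))^2\le V(x)V(y).$$

The first inequality in (4), applied to truncations of $u$, now shows that $\lambda(u^2)<\infty$.

Finally, $\pi_\theta(s\mid u^2\le m)\to\pi_\theta(s)$ uniformly on $U$, since $\pi_\theta\le\bar\pi$. Corollary 7 therefore gives (7), with $\bar{\mathcal E}$ in place of $\mathcal E_\circ$ and with $t=r^2=m$. For a $0$-sparse schedule the intervals $[m_n,4m_n]$ have bounded overlap, and Lemma 8 completes the proof. □

### 6.3. Proof of Theorem 2

Apply Theorem 1 and the Borel–Cantelli lemma to each $\mathcal K_p$. With probability one,

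$$|\tilde S_n-\bar S(\theta_n)|\,\mathbb 1_{\{\theta_n\in\mathcal K\}}\to0\quad\text{for every compact }\mathcal K\subseteq\Theta. \tag{8}$$

The rest of the proof is deterministic. By continuity, (8) implies

$$|g(\hat\theta(\tilde S_n))-g(T(\theta_n))|\,\mathbb 1_{\{\theta_n\in\mathcal K\}}\to0 .$$

By the ascent property of EM and H2, the continuous function $g\circ T-g$ is nonnegative and vanishes only on $\mathcal L$.

By H2 and H3, we can choose $a\in(0,g(\theta_0))$ outside $g(\mathcal L)$. The set $\mathcal K:=\{g\ge a\}$ is compact, and $\min_{\mathcal K}g\circ T>a$. Thus, for all large $n$, $\theta_n\in\mathcal K$ implies $\hat\theta(\tilde S_n)\in\mathcal K$.

Suppose that there were infinitely many reinitializations. One of them would occur at such a large time, with $\mathcal K\subseteq\mathcal K_{p_n}$. Since $\theta_0\in\mathcal K$, the sequence would then remain in $\mathcal K$ and never be reinitialized again. This contradiction proves (i).

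The sequence $\{\theta_n\}$ therefore lies in a compact set $\mathcal K'$, and $g(\theta_{n+1})-g(T(\theta_n))\to0$. For such a sequence, Proposition 9 of Fort and Moulines (2003) states that $g(\theta_n)$ converges to a connected component of $g(\mathcal L\cap\mathcal K')$. It also states that, if this set has empty interior, then $g(\theta_n)$ has a limit $g^*$ and $\theta_n$ converges to $\mathcal L\cap\mathcal K'\cap\{g=g^*\}$. This proves (ii) and (iii). □

### 6.4. Proof of Theorem 4

It is enough to show that, for every compact $\mathcal K$ and every $\varepsilon>0$,

$$\sup_{\theta\in\mathcal K}\ \sum_{i\ge1}e_\theta(2^i,\varepsilon)<\infty. \tag{9}$$

Indeed, (9) bounds the probability of $\{\theta_n\in\mathcal K,\ |\tilde S_n-\bar S(\theta_n)|>\varepsilon\}$ by $C/N_n$. Then (8) holds, and Section 6.3 applies.

We work on $U\cap\mathcal K$. Let $u_\theta$ be the function of Proposition 5 for $P_\theta$, and let $u_\circ$ be the one for $P_{\theta_\circ}$. By the assumption on (1), the constant $H$ in (4) is uniform in $\theta$.

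Apply (3) for $u_\circ$ to $v=1\wedge(u_\theta/r)$. Then use Lemma 9, followed by (3) for $u_\theta$. This gives

$$\pi_\circ\big(u_\circ^{-2};\ u_\theta>r\big)\le A_mr^{-2}+4m^{-3}\qquad\text{for every }m\ge3 .$$

The left-hand side thus tends to zero as $r\to\infty$, uniformly in $\theta$. The finite measure $(1+|S|)\bar\pi$ is absolutely continuous with respect to $u_\circ^{-2}\pi_\circ$. Hence $\bar\pi(1+|S|;u_\theta>r)\to0$ uniformly as well.

Consequently, there is an $i_0$ independent of $\theta$ such that Corollary 7 applies to $P_\theta$, $u_\theta$ and $m=2^i$ for all $i\ge i_0$. By Lemma 8, the resulting bounds sum to at most

$$C\{1+\mathcal E_\theta(u_\theta)+\bar\pi(1+|S|^2)\}.$$

Since $\mathcal E_\theta(u_\theta)\le1$, this proves (9). □

## 7. Proof of Theorem 3

Suppose that (2) fails. Then intervals $[x,x+x^\kappa]$ with arbitrarily large $x$ contain arbitrarily many of the numbers $\log m_n$. By subdividing these intervals, we find blocks $W_1<W_2<\cdots$ of consecutive indices, no two adjacent, such that

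$$|W_j|=2^j,\qquad m_n\ge8,\qquad X_j-\log m_n\le10^{-6}16^{-j}X_j^\kappa\quad(n\in W_j), \tag{10}$$

where $X_j:=\max_{n\in W_j}\log m_n$. Put $\mu_j:=2^{-j}/100$.

Both examples contain, for each $j$, a trap of mass $\mu_j$. Every run in $W_j$ is caught by this trap with probability of order $\mu_j$.

### 7.1. Schedules that are not 0-sparse

Use (10) with $\kappa=0$. Let $\mathcal X=\{0,1,2,\dots\}$, $\mu(0)=1$ and $\mu(j)=\mu_j$. Set

$$S(z)=\mathbb 1_{\{z>0\}},\qquad\Theta=\mathcal S=[0,1],\qquad L(s;\theta)=s\theta-\theta^2/2 .$$

Then $\hat\theta(s)=s$. Take $\lambda=\delta_0$ and the independence sampler with $Q(j)=\mu_je^{-X_j}$ for $j\ge1$, the remaining mass being at $0$. All the assumptions hold, and H4($\kappa$) holds for every $\kappa$.

Let $n\in W_j$ and $m=m_n$. For every $\theta$,

$$P_\theta(0,j)=Q(j)\ge\frac{\mu_j}{2m},\qquad1-P_\theta(j,j)\le\frac{Q(j)}{\pi_\theta(j)}\le\frac2m .$$

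For even $i$, reversibility gives $P_\theta^i(0,0)\ge\pi_\theta(0)\ge1/2$.

For each even $i\le m/4-1$, consider the event that the chain is at $0$ at time $i$, moves to $j$, and stays there until time $m$. These events are disjoint, and there are at least $m/16$ of them. On each, $\tilde S_n\ge3/4$. Hence, for an absolute constant $c_2>0$,

$$\mathbb P(\tilde S_n\ge3/4\mid\text{past})\ge c_22^{-j},\qquad n\in W_j. \tag{11}$$

These bounds have infinite sum. By the conditional Borel–Cantelli lemma, $\theta_n\ge3/4$ infinitely often, with probability one.

Every fixed point of $T$ satisfies $\theta\le e/100$. Also $\log g(\theta)=-\theta^2/2+\log(1+e^\theta/100)$. Therefore $\max_{[3/4,1]}g<\min g(\mathcal L)$, which settles this case.

### 7.2. Schedules that are 0-sparse but not κ-sparse

Now $\kappa>0$, and $m_n$ grows at least geometrically. We place each trap behind a gate whose weight depends strongly on the parameter. One coordinate of the parameter counts the iterations, and a second adjusts the gate to the current run length.

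*Step 1. The posterior and the sampler.* Let $\mathcal X=\{0,1\}\times\mathbb Z$, with points $(y,z)$. For $j\ge1$, the value $z=j$ is a trap and $z=-j$ is its gate. Define

$$\mu(y,0)=1,\qquad\mu(y,j)=\mu_j,\qquad\mu(y,-j)=\mu_je^{-X_j}.$$

Let $b(-j):=X_j^\kappa$, and let $b(z):=0$ for $z\ge0$. Set

$$S(y,z):=\big(y,\ b(z),\ \mathbb 1_{\{z>0\}}\big),\qquad\mathcal S:=[0,1]\times[0,\infty)\times[0,1].$$

Write $\theta=(\alpha,\eta,\zeta)$, and let $\psi(\theta)=\theta$ on

$$\Theta:=[0,\alpha_\infty]\times[0,0.01]\times[0,1],$$

where $\alpha_\infty\le0.05$ is defined in Step 2.

Gate $j$ has weight $\gamma_j:=\mu_j\exp(-X_j+\eta X_j^\kappa)\le\mu_je^{-0.99X_j}$. This bound gives H4($\kappa$), and also $\gamma_jb(-j)^2\le\mu_j$.

Take $\lambda=\delta_{(0,0)}$, and choose with equal probabilities between two Metropolis Hastings updates. The first proposes to flip $y$. The second proposes

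- $-j$ from $0$, with probability $2^{-j}$;
- $0$ or $j$ from $-j$, with probability $1/2$ each;
- $-j$ from $j$.

Assumption H5 holds. Each coordinate is a reversible Markov chain in its own right. The nonzero off-diagonal transition probabilities of $z$ are

$$P(0,-j)=\frac{\gamma_j}4,\qquad P(-j,0)=P(-j,j)=\frac14,\qquad P(j,-j)=\frac{\gamma_je^{-\zeta}}{4\mu_j}. \tag{12}$$

Let $(\tilde s_1,\tilde s_2,\tilde s_3)$ be the average of $S$ over a run of length $m$, and let $\sigma(\alpha):=e^\alpha/(1+e^\alpha)$. For an absolute constant $C$,

$$\mathbb E(\tilde s_1-\sigma(\alpha))^2\le C/m,\qquad\mathbb P(\tilde s_2>1)\le C/m. \tag{13}$$

The first bound holds because $y$ is a two-state chain with second eigenvalue in $[0,1/2]$.

For the second, (12) gives $Pb\le b/2+1/4$. Hence $\tilde s_2\le1/2+2M_m/m$, where

$$M_m:=\sum_{i=1}^m\{b(z_i)-Pb(z_{i-1})\}.$$

This is a martingale, and $\mathbb EM_m^2\le m\,\pi_\theta(b^2)/\pi_\theta(z=0)\le m$. Chebyshev's inequality completes the proof of (13).

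*Step 2. The M step.* Define

$$d_n:=\frac1{100}\Big((n+1)^{-2}+\sum_j4^{-j}\,\mathbb 1_{\{\operatorname{dist}(n,W_j)\le3\}}\Big),\qquad\varepsilon_n:=\frac{d_{n-1}\wedge d_n}{30}.$$

Then $\sum_nd_n\le0.05$ and $\varepsilon_n^{-2}=O(n^4)$. With $C$ as in (13), choose $n_0\ge1$ such that

$$\sum_{n\ge n_0}C(1+\varepsilon_n^{-2})/m_n\le1/2. \tag{14}$$

Put $\alpha_n:=\sum_{n_0\le i<n}d_i$ for $n_0\le n\le\infty$. Define

$$\eta_n:=(X_j-\log m_n)/X_j^\kappa\quad\text{if }n\in W_j,\qquad\eta_n:=0\quad\text{if }n\notin\textstyle\bigcup_jW_j .$$

Let $\chi$ be the piecewise affine function on $[0,\alpha_\infty]$ with $\chi(\alpha_n)=\eta_n$ and $\chi(\alpha_\infty)=0$.

If $\chi$ has nonzero slope on $[\alpha_i,\alpha_{i+1}]$, then $i$ or $i+1$ belongs to some $W_j$. By (10), this slope is at most $10^{-4}4^{-j}$ in absolute value. Consequently,

$$|\chi'|\le\varepsilon_n/2\quad\text{on the two intervals adjacent to }\alpha_{n+1}. \tag{15}$$

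Since $\sigma'\ge1/5$ on $[0,\alpha_\infty]$, the intervals $[\sigma(\alpha_n)-2\varepsilon_n,\ \sigma(\alpha_n)+2\varepsilon_n]$ are disjoint and increasing. We can therefore define a continuous, strictly convex function $\Phi$ by $\Phi(0)=0$ and

$$\Phi'(0+)=1/4,\qquad\Phi'(\alpha_{n+1}\pm)=\sigma(\alpha_n)\pm2\varepsilon_n\quad(n\ge n_0),$$

with $\Phi'$ affine between consecutive knots. By (15), both $\Phi+2\chi$ and $\Phi-2\chi$ are strictly convex. Set

$$\phi(\alpha,\eta,\zeta):=-\Phi(\alpha)-2|\eta-\chi(\alpha)|-\eta^2/2-\zeta^2/2 .$$

This is the minimum of two continuous, strictly concave functions. Since $\Theta$ is compact and convex, H1–H3 hold.

We claim that, for $n\ge n_0$,

$$\hat\theta(s)=(\alpha_{n+1},\eta_{n+1},s_3)\qquad\text{if }|s_1-\sigma(\alpha_n)|\le\varepsilon_n\text{ and }s_2\le1. \tag{16}$$

The third coordinate is immediate. For the first two, perturb $(\alpha_{n+1},\eta_{n+1})$ by a small vector $(\xi_1,\xi_2)$. By (15), the change in $L(s;\cdot)$ is at most

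$$-\varepsilon_n|\xi_1|+|\xi_2|-2\big(|\xi_2|-\varepsilon_n|\xi_1|/2\big)\le0 .$$

Concavity proves (16). The same computation, using $\Phi'(0+)=1/4$, gives $\hat\theta(0)=(\alpha_{n_0},\eta_{n_0},0)$.

*Step 3. Failure of convergence.* With positive probability, run $n_0-1$ never leaves $(0,0)$. In that case $\theta_{n_0}=(\alpha_{n_0},\eta_{n_0},0)$. By (13), (14) and (16), the event

$$\Omega_0:=\{\text{the first two coordinates of }\theta_n\text{ equal }(\alpha_n,\eta_n)\text{ for all }n\ge n_0\}$$

therefore has positive probability.

Suppose that $n\in W_j$ and that the second coordinate of $\theta_n$ is $\eta_n$. Then $\gamma_j=\mu_j/m_n$. By (12), the path $0\to-j\to j$ has probability $\mu_j/(16m_n)$, and the probability of leaving $j$ is at most $1/(4m_n)$ per step.

The argument for (11), with this two-step entrance, shows that the third coordinate of $\tilde S_n$ is at least $3/4$ with conditional probability at least $c_32^{-j}$, for an absolute constant $c_3>0$. On $\Omega_0$, these conditional probabilities have infinite sum. Hence, almost surely on $\Omega_0$, the third coordinate of $\theta_n$ is at least $3/4$ infinitely often.

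Finally,

$$\log g(\theta)+\frac{\zeta^2}2=\log(1+e^\alpha)-\Phi(\alpha)-2|\eta-\chi(\alpha)|-\frac{\eta^2}2+\log\Big(1+\frac{e^\zeta}{100}+\sum_j\gamma_j\Big).$$

The right-hand side varies by less than $0.15$ over $\Theta$. On $\mathcal L$, we have $\zeta=\pi_\theta(z>0)\le0.03$. Since $(3/4)^2/2>0.28$, it follows that

$$\max_{\{\zeta\ge3/4\}}\log g\le\min_{\mathcal L}\log g-0.1 .$$

This completes the proof. □

## REFERENCES

ANDRIEU, C., LEE, A., POWER, S. and WANG, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* **50** 3592–3618.

ASMUSSEN, S. and KURTZ, T. G. (1980). Necessary and sufficient conditions for complete convergence in the law of large numbers. *Ann. Probab.* **8** 176–182.

ATCHADÉ, Y. F., FORT, G. and MOULINES, E. (2017). On perturbed proximal gradient algorithms. *J. Mach. Learn. Res.* **18**(10) 1–33.

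BOCCARDO, L. and ORSINA, L. (2010). Semilinear elliptic equations with singular nonlinearities. *Calc. Var. Partial Differential Equations* **37** 363–380.

DEBAVELAERE, V., DURRLEMAN, S. and ALLASSONNIÈRE, S. (2021). On the convergence of stochastic approximations under a subgeometric ergodic Markov dynamic. *Electron. J. Stat.* **15** 1583–1609.

DELIGIANNIDIS, G., JACOB, P. E., KHRIBCH, E. M. and WANG, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

FITZSIMMONS, P. J. (2000). Hardy's inequality for Dirichlet forms. *J. Math. Anal. Appl.* **250** 548–560.

FORT, G. and MOULINES, E. (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.* **31** 1220–1259.

GUT, A. (1985). On complete convergence in the law of large numbers for subsequences. *Ann. Probab.* **13** 1286–1291.

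KIPNIS, C. and VARADHAN, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

KUHN, E. and LAVIELLE, M. (2004). Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM Probab. Stat.* **8** 115–131.

LYONS, T. J. and ZHENG, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

MAZ'YA, V. (2011). *Sobolev Spaces with Applications to Elliptic Partial Differential Equations*, 2nd ed. Springer, Heidelberg.

MENGERSEN, K. L. and TWEEDIE, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* **24** 101–121.

NEATH, R. C. (2013). On convergence properties of the Monte Carlo EM algorithm. *IMS Collections* **10** 43–62.

ROBERTS, G. O. and TWEEDIE, R. L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* **83** 95–110.

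RÖCKNER, M. and WANG, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* **185** 564–603.

RUTH, W. (2024). A review of Monte Carlo-based versions of the EM algorithm. arXiv:2401.00945.

TIERNEY, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8** 1–9.

WEI, G. C. G. and TANNER, M. A. (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *J. Amer. Statist. Assoc.* **85** 699–704.
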